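\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Lco}{\mathcal{L}_{\mathrm{co}}}
\newcommand{\Uco}{\mathcal{U}_{\mathrm{co}}}
\newcommand{\Pco}{\Pi_{\mathrm{co}}}
\newcommand{\bbR}{\mathbb{R}}

\begin{document}

\title[Bounds on Coherent Choquet Risk Measures]{The Complexity of Sharp Bounds on Coherent Choquet Risk Measures with Ambiguous Marginals}
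\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the smallest and largest Choquet risk of a loss that depends on two finite risk factors, when the marginal capacities are given and the joint risk measure must be coherent. Without coherence, both bounds have closed forms. We prove that deciding whether these closed forms remain sharp under coherence is EXPTIME-complete. This holds even when one factor is a fair coin, the other has an explicitly listed $4$-additive submodular capacity, and the loss is an indicator. Hence, unconditionally, neither coherent bound can be computed in polynomial time. For the same class of inputs, it is PSPACE-hard to tell whether the possible risks fill almost all of $[0,1]$ or all lie near $1/2$, even if the marginals may be missed by an inverse-polynomial amount. In contrast, when the marginals are Expected Shortfalls on equally likely scenarios, with integer tail sizes and possibly different levels, we obtain the worst case from a linear program whose size is linear in that of the loss matrix.
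\end{abstract}

\maketitle

{\small\textit{Key Words and Phrases:} Risk Management, Optimal Transport, Coherent Risk Measures, Submodular Capacities, Computational Complexity.}

\section{Introduction}

A bank that measures counterparty credit risk usually has one model for market factors, another for credit factors, and little information about how the two are related. It is therefore led to compute the range of a risk figure over all dependence structures. For the Credit Valuation Adjustment this is an Optimal Transport (OT) problem \citep{GY}. \citet{GHS} developed the corresponding theory for Expected Shortfall (ES) and other spectral risk measures.

\citet{GSZ} allowed the marginal models themselves to be ambiguous. They represent them by capacities on finite sets $\cX$ and $\cY$, and optimize the Choquet integral of the loss over all joint capacities with these marginals. This is a linear program in $2^{|\cX||\cY|}$ variables, yet they solve it in closed form, because the feasible set has a least and a greatest element. These two capacities need not be submodular, so the risk measures that attain the bounds need not be coherent in the sense of \citet{ADEH}. The distinction matters. In their credit risk example, the bound exceeds the worst-case ES by $30$ to $60$ percent, and none of the excess can be realized by a coherent joint model (Section~\ref{sec:examples}). It is natural to ask for a formula, a usable dual problem, or an algorithm for the bounds over \emph{coherent} joint models.

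The feasible set of that problem is nonempty: \citet{BGILMS} proved that any two submodular capacities of equal mass on finite sets have a submodular coupling. \citet{GN} state a Kantorovich duality for the conjugate problem, although Section~\ref{sec:examples} shows that it requires further hypotheses. Taking the upper envelope of additive couplings does not help, since that envelope need not be submodular \citep{GSZ,CW}.

In this paper we show that the coherent problem has no efficient general solution. Let one factor be a fair coin, let the other have a submodular capacity whose M\"obius transform lives on sets of at most four points, and let the loss be the indicator of an event. Deciding whether the bounds of \citet{GSZ} are attained by a coherent coupling is then EXPTIME-complete (Theorem~\ref{thm:exp}). This excludes polynomial-time algorithms without any conjecture such as $\mathrm{P}\ne\mathrm{NP}$. The lower bound remains as hard when both marginals are mixtures of Expected Shortfalls under different scenario measures (Corollary~\ref{cor:belief}). Approximation is hard too. With the coin and the $4$-additive capacity, it is PSPACE-hard to distinguish an event whose capacity is near $1/2$ in every coherent model from one whose capacity can be almost anything, even when the marginals need only be matched to within $|\cY|^{-5}$ (Theorem~\ref{thm:pspace}). On the positive side, we solve the worst-case problem when each marginal is a single ES on equally likely scenarios, with a whole number of scenarios in its tail (Theorem~\ref{thm:es}).

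The closest hardness results known to us are at the level of NP and coNP. They concern additive OT with many marginals \citep{AB}, recognition of submodular polynomials of degree four \citep{GS}, and linear inequalities over totally alternating set functions \citep{Hannula}. Here there are only two marginals, the data are listed explicitly, and a feasible coupling is known in advance. Our main step is a simulation theorem (Theorem~\ref{thm:sim}). It shows that the coherent couplings of a coin with a suitable capacity encode the potentials of a four-marginal transport problem on exponentially larger spaces.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} proves the simulation theorem and the hardness results. Section~\ref{sec:lp} treats ES marginals, Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} lists what remains open.

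\section{Preliminaries}\label{sec:prelim}

\subsection{Capacities and Coherent Risk Measures}

A \emph{capacity} on a finite set $\cZ$ is a nondecreasing function $\gamma:2^{\cZ}\to\bbR$ with $\gamma(\emptyset)=0$. It is \emph{normalized} if $\gamma(\cZ)=1$, and \emph{submodular} if $\gamma(A\cup B)+\gamma(A\cap B)\le\gamma(A)+\gamma(B)$ for all $A,B$. We write $\gamma(L)$ for the Choquet integral of $L:\cZ\to\bbR$, and identify events with their indicators. For normalized $\gamma$, the risk measure $L\mapsto\gamma(L)$ is coherent exactly when $\gamma$ is submodular. In that case
\begin{equation}\label{eq:envelope}
\gamma(L)=\max\{p(L):p\text{ is a probability measure and }p\le\gamma\}
\end{equation}
\citep{Schmeidler}. For $S\ne\emptyset$, let $u_S(B)$ be $1$ if $B$ meets $S$, and $0$ otherwise. The \emph{totally alternating} capacities are the nonnegative combinations of the $u_S$ \citep{Grabisch}.

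\subsection{Set Functions as Polynomials}

We use the same letter for a point and for the $0$--$1$ variable that records whether it belongs to a set. A set function $f$ is then a multilinear polynomial, whose coefficients form its M\"obius transform. We call $f$ \emph{$k$-additive} if its degree is at most $k$. For distinct points $x,y$, put
\[
\Delta_yf(S):=f(S\cup y)-f(S\setminus y),\qquad I_f(x,y\mid S):=-\Delta_x\Delta_yf(S).
\]
We write $I_f(x,y)$ for the latter as a polynomial in the remaining variables. Submodularity of $f$ is equivalent to $I_f\ge0$, and also to every $\Delta_yf$ being nonincreasing. Define
\[
f^\natural(S):=f(S)-f(\emptyset)-\sum_{y\in S}\Delta_yf(\cZ).
\]
The map $f\mapsto f^\natural$ is linear and leaves $I_f$ unchanged. Since $\Delta_yf^\natural(\cZ)=0$, the function $f^\natural$ is a submodular capacity whenever $I_f\ge0$.

\subsection{Computational Conventions}

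An input lists the points of each space, the nonzero rational M\"obius coefficients of each marginal, and the loss matrix. In Section~\ref{sec:lp} the marginals are instead given by their tail sizes. EXPTIME and PSPACE consist of the problems decidable in time $2^{\ell^{O(1)}}$ and in space $\ell^{O(1)}$, respectively, where $\ell$ is the input length. Reductions are polynomial-time many-one reductions; see \citet{AroraBarak}. All constants implicit in $O(\cdot)$ in our estimates are absolute.

\section{Bounds on Coherent Choquet Risk Measures}\label{sec:problem}

\subsection{Problem Formulation}

Let $\mu$ and $\nu$ be normalized submodular capacities on finite sets $\cX$ and $\cY$.

\begin{definition}
For $\eta\ge0$, let $\Pco^\eta(\mu,\nu)$ be the set of normalized submodular capacities $\pi$ on $\cX\times\cY$ such that
\[
|\pi(A\times\cY)-\mu(A)|\le\eta\quad\text{and}\quad|\pi(\cX\times B)-\nu(B)|\le\eta
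\]
for all $A\subseteq\cX$ and $B\subseteq\cY$. The elements of $\Pco(\mu,\nu):=\Pco^0(\mu,\nu)$ are the \emph{coherent couplings}. For a loss $L:\cX\times\cY\to\bbR$, set
\[
\Lco(L):=\min_{\pi\in\Pco(\mu,\nu)}\pi(L),\qquad\Uco(L):=\max_{\pi\in\Pco(\mu,\nu)}\pi(L).
\]
\end{definition}

If submodularity is not required, \citet{GSZ} show that the bounds are $\pi_*(L)$ and $\pi^*(L)$, where
\[
\pi_*(N)=\max\big(\mu(\widetilde N_\cX),\nu(\widetilde N_\cY)\big),\qquad\pi^*(N)=\min\big(\mu(N_\cX),\nu(N_\cY)\big).
\]
Here $N_\cX,N_\cY$ are the projections of $N$, while $\widetilde N_\cX,\widetilde N_\cY$ index the rows and columns contained in $N$. By \eqref{eq:envelope}, $\Uco(L)$ is also at most the \emph{Kantorovich bound}
\[
\cK(L):=\max\{p(L):p\text{ is a probability measure with marginals }p_\cX\le\mu,\ p_\cY\le\nu\}.
\]
By linear programming duality, $\cK(L)$ is the minimum of $\mu(\varphi)+\nu(\psi)$ subject to $\varphi(x)+\psi(y)\ge L(x,y)$.

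\subsection{Splitting Along an Additive Marginal}

\begin{lemma}\label{lem:split}
Let $\pi$ be a submodular capacity and let $Z_1,\dots,Z_k$ be disjoint. If $N_i\subseteq Z_i$ for all $i$, then
\[
0\le\sum_i\pi(N_i)-\pi\Big(\bigcup_iN_i\Big)\le\sum_i\pi(Z_i)-\pi\Big(\bigcup_iZ_i\Big).
\]
\end{lemma}

\begin{proof}
The middle expression is zero when all the $N_i$ are empty. Adding a point $z\in Z_j\setminus N_j$ to $N_j$ changes it by $\Delta_z\pi(N_j)-\Delta_z\pi(\bigcup_iN_i)\ge0$.
\end{proof}

Let $\mu_{1/2}$ be the uniform probability on $\{0,1\}$, and write $N_0,N_1\subseteq\cY$ for the two sections of $N\subseteq\{0,1\}\times\cY$. By Lemma~\ref{lem:split}, the coherent couplings of $\mu_{1/2}$ and $\nu$ are exactly the functions
\begin{equation}\label{eq:coin}
\pi(N)=h_0(N_0)+h_1(N_1),
\end{equation}
where $h_0,h_1$ are submodular capacities with $h_0+h_1=\nu$ and $h_0(\cY)=h_1(\cY)$. The choice $h_0=h_1=\nu/2$ gives the \emph{independent coupling} $\pi_{\mathrm{ind}}$.

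\section{The Optimal Transport Problem for Coherent Capacities}\label{sec:main}

\subsection{A Problem About Potentials}

Let $\Omega=\{0,1\}^n$, and suppose that $c_0,c_1:\Omega^4\to\{0,1,\dots,5\}$ are given by Boolean circuits. A function $F:\Omega^4\to\bbR$ is \emph{separable} if it has the form $\sum_{k=1}^4F_k(\omega_k)$, as in the dual of a four-marginal transport problem.

\begin{definition}
For $\delta\ge0$, a real number $t$ is \emph{$\delta$-feasible} if some separable $F$ satisfies
\[
|F-t|\le c_0+\delta\quad\text{and}\quad|F|\le c_1+\delta\qquad\text{on }\Omega^4.
\]
It is \emph{feasible} if it is $0$-feasible.
\end{definition}

The feasible numbers form an interval symmetric about $0$. We shall construct a capacity whose decompositions $h_0+h_1$ reproduce the part of this interval lying in $[-1,1]$.

The principle is that wherever a second difference of $h_0+h_1$ vanishes, so do those of $h_0$ and $h_1$. It is familiar from the study of extreme submodular functions \citep{Nguyen}. Our capacity has two long chains. Vanishing second differences force each chain to be divided between $h_0$ and $h_1$ in a single proportion. The chains meet in three points, and the third difference of $h_0-h_1$ at these points will provide $F$.

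\subsection{Construction of the Marginal Capacity}

Let $J=J_1\cup\dots\cup J_4$ be the set of the $4n$ input variables, divided into four blocks. We first express the circuits by quadratic polynomials, using the penalty device of \citet{Rosenberg}. Assume that the circuit for $c_i$ begins by copying each input, uses only AND and NOT gates on the copies thereafter, and gives its value as the sum of five output gates. Let $D_i$ contain one new variable for each gate. To a gate $w$ attach the penalty
\[
(z-w)^2,\qquad(1-u-w)^2,\qquad\text{or}\qquad uv-2uw-2vw+3w,
\]
according as $w$ should equal the input $z$, the negation of $u$, or the conjunction of $u$ and $v$. Each penalty is a nonnegative integer, and is zero exactly when the gate is correct. Let $C_i$ be the sum of the output variables plus five times the sum of the penalties. Then $C_i$ is a nonnegative quadratic polynomial, none of its monomials contains two variables of $J$, and
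\begin{equation}\label{eq:quad}
\min_{w\in\{0,1\}^{D_i}}C_i(z,w)=c_i(z)\qquad(z\in\Omega^4).
\end{equation}
Let $H$ be the sum of the absolute values of the coefficients of $C_0$ and $C_1$, so that $0\le C_i\le H$.

Put $D:=J\cup D_0\cup D_1$ and $\cY_0:=D\cup\{a,b_0,b_1\}$, where $a,b_0,b_1$ are new points, and let $d:=|\cY_0|$. The following pairs in $\cY_0$ are called \emph{protected}:
\begin{enumerate}
\item[(P1)] $\{a,b_0\}$ and $\{a,b_1\}$;
\item[(P2)] $\{b_{1-i},w\}$, for $i\in\{0,1\}$ and $w\in D_i$;
\item[(P3)] pairs of variables from different blocks of $J$.
\end{enumerate}
All other pairs in $\cY_0$ are \emph{free}.

Fix $M\ge2$. Take disjoint sets of new points $B_i=\{e^i_1,\dots,e^i_M\}$ for $i=0,1$, and put $\cY:=\cY_0\cup B_0\cup B_1$. Extend each chain backwards by
\[
e^i_{-2}:=b_i,\qquad e^i_{-1}:=b_{1-i},\qquad e^i_0:=a.
\]
We omit the superscript when $i$ is fixed, and read $e_j$ as $0$ for $j>M$. With $x\vee y:=x+y-xy$, define
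\[
\chi_j:=e_{j-2}\,(e_{j-1}\vee e_{j-3}),\qquad T_i:=-\sum_{j=1}^Me_j\chi_j,
\]
and
\begin{equation}\label{eq:f}
f:=T_0+T_1-ab_0b_1-ab_0C_0-ab_1C_1-16H\sum_{\{x,y\}\text{ free}}xy.
\end{equation}

\begin{lemma}\label{lem:capacity}
The function $\hat\nu:=f^\natural$ is a $4$-additive submodular capacity. It satisfies
\[
\hat\nu(B_0)=\hat\nu(B_1)=M,\qquad\hat\nu(B_0\cup B_1)=2M,\qquad\hat\nu(\cY)=2M+W,
\]
where $W\ge0$ does not depend on $M$ and is polynomially bounded in the size of the circuits.
\end{lemma}

\begin{proof}
The degree of $f$ is at most four. Each term of $T_i$ has the form $-pq(r\vee s)$, and for this polynomial
\[
I(p,q)=r\vee s,\qquad I(r,s)=-pq,\qquad I(p,r)=q(1-s).
\]
The three remaining pairs are symmetric to $(p,r)$. Thus negative contributions to $I_{T_i}$ occur only on pairs at distance two along the chain. For these,
\begin{equation}\label{eq:link}
I_{T_i}(e_j,e_{j-2})=(e_{j-1}\vee e_{j-3})-e_{j+1}e_{j-1}\ge0\qquad(1\le j\le M),
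\end{equation}
and $I_{T_i}(a,b_i)=-e^i_1b_{1-i}$. Hence $I_{T_i}\ge0$ on every pair except $\{a,b_i\}$.

On a pair meeting $B_i$ we have $I_f=I_{T_i}\ge0$. On (P1),
\begin{equation}\label{eq:hub}
I_f(a,b_i)=b_{1-i}(1-e^i_1)+I_{T_{1-i}}(a,b_i)+C_i,
\end{equation}
which is a sum of three nonnegative terms. On (P2) and (P3) we have $I_f=0$, since no monomial contains the pair. Finally, $|ab_0C_0+ab_1C_1|\le2H$, so the second differences of this function are at most $8H$ in absolute value. Therefore
\begin{equation}\label{eq:free}
I_f\ge I_{T_0}+I_{T_1}+8H\qquad\text{on free pairs.}
\end{equation}
This proves that $\hat\nu$ is a submodular capacity.

Fix a chain and put $Q_j:=\cY_0\cup\{e_1,\dots,e_{j-1}\}$ for $1\le j\le M$. Inspection of the terms containing $e_j$ gives
\begin{equation}\label{eq:increments}
\Delta_{e_j}f=
\begin{cases}
-\chi_j&\text{on subsets of }Q_j,\\
-1-e_{j+2}-e_{j+1}e_{j+3}(1-e_{j+2})&\text{on supersets of }Q_j.
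\end{cases}
\end{equation}
So $\Delta_{e_j}f(\cY)$ is $-2$ for $j\le M-2$, and $-1$ otherwise. Since $f(B_i)=-(M-2)$, we get $\hat\nu(B_i)=T_i^\natural(B_i)=M$. No monomial meets both $B_0$ and $B_1$, so $\hat\nu(B_0\cup B_1)=2M$. Each of the $2M$ chain terms contributes $1$ to $f^\natural(\cY)$. The other terms of \eqref{eq:f} do not depend on $M$ and contribute a polynomially bounded amount $W$. Monotonicity gives $W\ge0$.
\end{proof}

Our transport problem has marginals $\mu_{1/2}$ and $\nu$, and loss $N$, where
\[
\nu:=\frac{\hat\nu}{2M+W},\qquad N:=(\{0\}\times B_0)\cup(\{1\}\times B_1).
\]
These data can be written down in time polynomial in $M$ and the size of the circuits. Put $\theta:=M/(2M+W)\le1/2$. Then
\begin{equation}\label{eq:easybounds}
\pi_*(N)=0,\qquad\pi^*(N)=\cK(N)=2\theta.
\end{equation}
The values of $\pi_*$ and $\pi^*$ follow from their formulas, and $\cK(N)\le\nu(B_0\cup B_1)=2\theta$. For the reverse inequality, \eqref{eq:envelope} gives a probability $v\le\nu$ with $v(B_0\cup B_1)=2\theta$. Each $B_i$ has $v$-mass $\theta\le1/2$, so all of this mass can be coupled with the outcome $i$ of the coin.

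\subsection{The Feasible Set and the Range of the Risk}

\begin{proposition}\label{prop:lift}
If $t\in[-1,1]$ is feasible, then some $\pi\in\Pco(\mu_{1/2},\nu)$ has $\pi(N)=\theta(1+t)$.
\end{proposition}

\begin{proof}
Let $F$ witness feasibility, and regard it as a function of the variables in $J$. Put $\kappa:=2F(1,\dots,1)-t$ and
\[
G:=(F-t)\,ab_0(1-b_1)+F\,ab_1(1-b_0)+\kappa\,b_0b_1,\qquad g:=t(T_0-T_1)+G.
\]
We have $|F-t|\le C_0\le H$ and $|F|\le C_1\le H$. The three terms of $G$ have disjoint supports, so $|G|\le2H$.

We claim that $|I_g|\le I_f$. On pairs meeting $B_0\cup B_1$, we have $I_g=\pm tI_f$. On free pairs the claim follows from \eqref{eq:free} and $|I_G|\le8H$. On (P2) and (P3), $I_g=0$, because $g$ does not involve $D_0\cup D_1$ and $F$ is separable. On (P1), direct calculation gives
\begin{align*}
I_g(a,b_0)&=t\big[b_1(1-e^0_1)-I_{T_1}(a,b_0)\big]+(F-t)(2b_1-1),\\
I_g(a,b_1)&=-t\big[b_0(1-e^1_1)-I_{T_0}(a,b_1)\big]+F\,(2b_0-1),
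\end{align*}
and the claim follows by comparison with \eqref{eq:hub}.

Consequently $h_0:=(f+g)^\natural/2$ and $h_1:=(f-g)^\natural/2$ are submodular capacities with sum $\hat\nu$. The three terms of $G$ contribute $F(1,\dots,1)-t$, $F(1,\dots,1)$ and $-\kappa$ to $G^\natural(\cY)$. Also $T_0^\natural(\cY)=T_1^\natural(\cY)$. Hence $g^\natural(\cY)=0$, and $h_0$ and $h_1$ have equal mass. Finally, $g^\natural(B_0)=tM$ and $g^\natural(B_1)=-tM$, so $h_0(B_0)+h_1(B_1)=M(1+t)$. Divide by $2M+W$ and use \eqref{eq:coin}.
\end{proof}

The converse holds in a form that tolerates errors in the marginals.

\begin{proposition}\label{prop:rigid}
For every $\pi\in\Pco^\eta(\mu_{1/2},\nu)$ there is a $\delta$-feasible $t$, with $\delta=O\big(d^2(2M+W)\eta\big)$, such that
\[
\pi(N)=\theta(1+t)+O(M^2\eta).
\]
\end{proposition}

\begin{proof}
Put $h_i(B):=(2M+W)\,\pi(\{i\}\times B)$, $g:=h_0-h_1$ and $\rho:=12(2M+W)\eta$. Apply Lemma~\ref{lem:split} to the two rows, for which its right-hand side is at most $2\eta$. This gives
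\begin{equation}\label{eq:almost}
|h_0+h_1-\hat\nu|\le\rho/4,\qquad(2M+W)\,\pi(N)=h_0(B_0)+h_1(B_1)+O(\rho).
\end{equation}
Let $\Lambda(h)$ be either $\Delta_yh(S)$ or $\Delta_yh(S)-\Delta_yh(S')$, where $S\subseteq S'$. It is nonnegative on $h_0$ and $h_1$ and involves at most four values. Therefore
\begin{equation}\label{eq:dominate}
|\Lambda(g)|\le\Lambda(h_0+h_1)\le\Lambda(\hat\nu)+\rho.
\end{equation}
In particular, $|I_g|\le I_f+\rho$. Below, $\approx$ means equality up to $O(\rho)$.

\medskip
\emph{Step 1: each chain is governed by one number.} Fix a chain and define
\[
\lambda_j:=\Delta_{e_j}g(\emptyset)-\Delta_{e_j}g(Q_j).
\]
Let $S\subseteq Q_j$. By \eqref{eq:increments}, $\Delta_{e_j}\hat\nu(S)$ equals $\Delta_{e_j}\hat\nu(\emptyset)$ if $\chi_j(S)=0$, and equals $\Delta_{e_j}\hat\nu(Q_j)$ if $\chi_j(S)=1$. So \eqref{eq:dominate} gives
\begin{equation}\label{eq:shape}
\Delta_{e_j}g(S)\approx\Delta_{e_j}g(Q_j)+\lambda_j\big(1-\chi_j(S)\big)\qquad(S\subseteq Q_j).
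\end{equation}
We take differences in \eqref{eq:shape}. If $S\subseteq Q_j\setminus e_{j-2}$ contains $e_{j-1}$ or $e_{j-3}$, then
\begin{equation}\label{eq:second}
I_g(e_j,e_{j-2}\mid S)\approx\lambda_j.
\end{equation}
If $S\subseteq Q_j\setminus\{e_{j-1},e_{j-3}\}$ contains $e_{j-2}$, then
\begin{equation}\label{eq:third}
I_g(e_{j-1},e_{j-3}\mid S)-I_g(e_{j-1},e_{j-3}\mid S\cup e_j)\approx\lambda_j.
\end{equation}
For $j\ge2$, take $S=\{e_{j-2}\}$ in \eqref{eq:third}. The first term is $\approx\lambda_{j-1}$ by \eqref{eq:second}. The second is $\approx0$, because the corresponding value of $I_f$ is zero by \eqref{eq:link}. Hence $\lambda_j\approx\lambda_{j-1}$, and so $\lambda_j=\lambda_1+O(M\rho)$ for all $j$.

\medskip
\emph{Step 2: the value of the event.} For $j\le M-2$, \eqref{eq:increments} gives $\Delta_{e_j}\hat\nu(Q_j\cup e_{j+2})=0$. The set $Q_j$ contains $e_{j-1}$ but not $e_j$. Thus \eqref{eq:dominate} and \eqref{eq:second} yield
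\[
\Delta_{e_j}g(Q_j)=\Delta_{e_j}g(Q_j\cup e_{j+2})+I_g(e_{j+2},e_j\mid Q_j)\approx\lambda_{j+2}.
\]
For $j\ge M-1$ we have $\Delta_{e_j}\hat\nu(Q_j)=0$, so $\Delta_{e_j}g(Q_j)\approx0$. On the set $\{e_1,\dots,e_{j-1}\}$, the function $\chi_j$ is $0$ for $j=1,2$ and $1$ for $j\ge3$. Summing \eqref{eq:shape} over these sets gives
\[
g(B_i)=\sum_{j=1}^M\lambda_j+O(M\rho)=M\lambda_1+O(M^2\rho).
\]
Write $\lambda^i$ for the number $\lambda_1$ of chain $i$, and put $t:=(\lambda^0-\lambda^1)/2$. By \eqref{eq:almost},
\[
(2M+W)\,\pi(N)=M+\tfrac12\big(g(B_0)-g(B_1)\big)+O(\rho)=M(1+t)+O(M^2\rho).
\]
This is the asserted estimate for $\pi(N)$.

\medskip
\emph{Step 3: the potentials.} For $Z\subseteq D$, define $\Phi(Z):=-\Delta_a\Delta_{b_0}\Delta_{b_1}g(Z)$. For either $i$,
\[
\Phi(Z)=I_g(a,b_i\mid Z\cup b_{1-i})-I_g(a,b_i\mid Z).
\]
Apply \eqref{eq:third} to chain $i$, with $j=1$ and $S=Z\cup b_{1-i}$, to obtain
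\[
\Phi(Z)-\lambda^i\approx I_g\big(a,b_i\mid Z\cup\{b_{1-i},e^i_1\}\big)-I_g(a,b_i\mid Z).
\]
Both conditioning sets miss $B_{1-i}$. By \eqref{eq:hub}, $I_f(a,b_i)$ equals $C_i(Z)$ at both of them. Hence
\begin{equation}\label{eq:Phi}
|\Phi(Z)-\lambda^i|\le2C_i(Z)+O(\rho)\qquad(i=0,1).
\end{equation}

Since $I_f=0$ on (P2), we have $\Delta_w\Phi\approx0$ for each $w\in D_0\cup D_1$. Thus $\Phi(Z)=\Phi(Z\cap J)+O(d\rho)$. Since $I_f=0$ on (P3), we have $\Delta_x\Delta_y\Phi\approx0$ whenever $x,y$ lie in different blocks of $J$. For $z\subseteq J$, put
\[
\Phi'(z):=\Phi(\emptyset)+\sum_{k=1}^4\big(\Phi(z\cap J_k)-\Phi(\emptyset)\big).
\]
This function is separable. The difference $\Phi(z)-\Phi'(z)$ telescopes into one second difference for each pair of points of $z$ in different blocks, so it is $O(d^2\rho)$. For each $i$, minimize over the gate variables in \eqref{eq:Phi} and use \eqref{eq:quad}. This gives
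\[
|\Phi'-\lambda^i|\le2c_i+O(d^2\rho)\qquad(i=0,1).
\]
The separable function $F:=(\Phi'-\lambda^1)/2$ now shows that $t$ is $O(d^2\rho)$-feasible.
\end{proof}

\begin{theorem}\label{thm:sim}
For any circuits $c_0,c_1$ as above and any $M\ge2$, the capacity $\nu$ and the event $N$ satisfy
\[
\big\{\pi(N):\pi\in\Pco(\mu_{1/2},\nu)\big\}=\big\{\theta(1+t):t\in[-1,1]\text{ is feasible}\big\}.
\]
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:lift} with the case $\eta=0$ of Proposition~\ref{prop:rigid}. In the latter, $|t|\le1$ because $0\le\pi(N)\le2\theta$.
\end{proof}

\subsection{Exact Computation of the Bounds}

We next show that potentials can express sparse linear constraints. Let $V$ be a set of variables, named by binary strings. A \emph{sparse system} in $x\in\bbR^V$ and $t\in\bbR$ is a family of constraints of the forms
\[
|\sigma(x)-t|\le c\qquad\text{and}\qquad|\sigma(x)|\le c.
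\]
Here $c\in\{0,\dots,5\}$, and $\sigma(x)$ is a sum of at most four terms $\pm x_v$, with repetition allowed.

Encode the labels $0$, $v$ and $-v$, for $v\in V$, by distinct elements of $\Omega$. Each $\sigma$ is then named by a tuple $\omega\in\Omega^4$. Let $c_0(\omega)$ be the least constant attached to $\omega$ by a constraint of the first form, or $5$ if there is none. Define $c_1$ in the same way from the second form. Then reset $c_1$ to $0$ on $(0,0,0,0)$ and on all rearrangements of $(v,-v,0,0)$. The systems used below have exponentially many constraints, but their functions $c_0,c_1$ are computable in polynomial time. Circuits for them can therefore be built in polynomial time.

\begin{lemma}\label{lem:sparse}
If the system has a solution with $t=1$ and $x\in[-1,1]^V$, then $1$ is feasible. If $t$ is $\delta$-feasible, then there is an $x\in\bbR^V$ such that $(x,t)$ violates no constraint by more than $26\delta$.
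\end{lemma}

\begin{proof}
Given $x$, extend it to $\Omega$ by $x_{-v}:=-x_v$ and by zero on all other strings. For the first assertion, take $F(\omega):=\sum_kx_{\omega_k}$.

For the second, write a witness as $F(\omega)=F(0,0,0,0)+\sum_k\varphi_k(\omega_k)$, where $\varphi_k(0)=0$. Then $|F(0,0,0,0)|\le\delta$, and $|\varphi_k(v)+\varphi_l(-v)|\le2\delta$ for $k\ne l$. Put $x_v:=\varphi_1(v)$. Using an index $l\notin\{1,k\}$, we get $|\varphi_k(v)-x_v|\le4\delta$ for every $k$, and then $|\varphi_k(-v)+x_v|\le6\delta$. So $|F(\omega)-\sum_kx_{\omega_k}|\le25\delta$ on every tuple of labels.
\end{proof}

\begin{theorem}\label{thm:exp}
Let the first marginal be $\mu_{1/2}$. Given a normalized $4$-additive submodular capacity $\nu$ and an event $N$, it is EXPTIME-complete to decide each of the equalities
\[
\Lco(N)=\pi_*(N),\qquad\Uco(N)=\pi^*(N),\qquad\Uco(N)=\cK(N).
\]
Hardness holds on inputs with $\pi_*(N)=0$. In particular, there is a constant $c>0$ such that no deterministic algorithm computes $\Lco(N)$ or $\Uco(N)$ in time $O(2^{\ell^c})$ on inputs of length $\ell$.
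\end{theorem}

\begin{proof}
Each of the optimal values is that of a linear program of exponential size, and the hypotheses on $\nu$ can be checked by enumeration. This gives membership in EXPTIME.

For hardness we encode Horn deductions by linear inequalities, as in the proof that linear programming is P-hard \citep{DLR}. Fix a language in EXPTIME, a one-tape machine that decides it, and an input word. The computation is a tableau with exponentially many rows and columns. Its first row and its boundary columns are known. Every other cell is a fixed function of the three cells above it, and a designated cell shows the verdict.

Introduce an \emph{atom} for each possible assertion about the contents of one cell, or of two horizontally adjacent cells. The true assertions about single cells in the first row and the boundary columns are the \emph{facts}. There are two kinds of \emph{rules}, both of the form $u\wedge v\Rightarrow w$. The first joins assertions about two adjacent cells. The second combines assertions about a pair and about its right neighbour to give the contents of the cell below the middle one. By induction on the rows, the derivable atoms are exactly the true ones. Let $v_*$ be the atom asserting that the verdict is rejection. Consider the sparse system
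\[
x_v=0\ \text{ for facts }v,\qquad|x_u+x_v-x_w-t|\le1\ \text{ for rules }u\wedge v\Rightarrow w,\qquad x_{v_*}=t.
\]

If the machine accepts, then $v_*$ is not derivable. The indicator of the nonderivable atoms solves the system with $t=1$. Conversely, any solution with $t=1$ has $x_w\le x_u+x_v$ for every rule. Hence $x_w\le0$ for every derivable $w$. Since $x_{v_*}=1$, the machine accepts.

By Lemma~\ref{lem:sparse}, the machine accepts if and only if $1$, and hence also $-1$, is feasible. Apply Theorem~\ref{thm:sim} with $M=2$. By \eqref{eq:easybounds}, each of the three equalities is equivalent to acceptance. The final assertion follows from the time hierarchy theorem, because the reduction increases the input length only polynomially.
\end{proof}

\begin{remark}
The theorem also limits what a duality theory can provide. Suppose that every true inequality $\Uco(N)<r$, with $r$ rational, had a certificate of polynomial length that could be checked in polynomial time. Then EXPTIME would equal NP.
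\end{remark}

For the lower bound, the difficulty persists when both marginals come from random sets with at most four points.

\begin{corollary}\label{cor:belief}
Given two normalized, $4$-additive, totally alternating capacities and an event $N$, it is EXPTIME-complete to decide whether $\Lco(N)=0$.
\end{corollary}

\begin{proof}
Membership is as before. Take a hard instance $(\nu,N)$ from Theorem~\ref{thm:exp}. The functions $u_S=1-\prod_{y\in S}(1-y)$ with $1\le|S|\le4$ form a basis of the multilinear polynomials of degree at most four with no constant term. Separating positive and negative coefficients gives $\nu=\nu^+-\nu^-$, where $\nu^+$ and $\nu^-$ are $4$-additive and totally alternating. On the disjoint union $\cX':=\{0,1\}\sqcup\cY$, define
\[
\mu'(A):=\mu_{1/2}(A\cap\{0,1\})+\nu^-(A\cap\cY),\qquad N':=N\cup\{(y,y')\in\cY^2:y\ne y'\}.
\]
The capacities $\mu'$ and $\nu^+$ have the same mass, so we may postpone normalizing them.

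Let $\pi'$ be a submodular coupling of $\mu'$ and $\nu^+$ with $\pi'(N')=0$. By Lemma~\ref{lem:split}, it is the sum of its restrictions to $\{0,1\}\times\cY$ and $\cY\times\cY$. The second restriction vanishes off the diagonal. By subadditivity its two marginals coincide, so both are $\nu^-$. The first restriction therefore belongs to $\Pco(\mu_{1/2},\nu)$, and it vanishes on $N$. Conversely, if $\pi\in\Pco(\mu_{1/2},\nu)$ vanishes on $N$, adding a copy of $\nu^-$ on the diagonal of $\cY^2$ gives a suitable $\pi'$.
\end{proof}

For $\alpha\ge3/4$ and $|S|\le4$, the Choquet integral with respect to $u_S$ is $\mathrm{ES}_\alpha$ under the uniform probability on $S$. The marginals in Corollary~\ref{cor:belief} are thus mixtures of Expected Shortfalls at one level, taken under different scenario measures.

\subsection{Approximate Computation of the Bounds}

The preceding proof uses exponentially long deductions, along which small errors could accumulate. To obtain a robust statement, we replace them by interactive proofs and take the chains to be long.

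\begin{theorem}\label{thm:pspace}
Fix $\varepsilon\in(0,1/4)$, and let the first marginal be $\mu_{1/2}$. Given a normalized $4$-additive submodular capacity $\nu$ on $\cY$ and an event $N$, it is PSPACE-hard to distinguish between the following cases:
\begin{enumerate}
\item $\Lco(N)=0$ and $\Uco(N)\ge1-\varepsilon$;
\item $|\pi(N)-\frac12|\le\varepsilon$ for every $\pi\in\Pco^\eta(\mu_{1/2},\nu)$, where $\eta=|\cY|^{-5}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the theorem of \citet{Shamir} in its public-coin form with perfect completeness \citep[see also][Chapter~8]{AroraBarak}. For a language in PSPACE and an input word, it provides a game on the binary tree of polynomial depth $\tau$. At alternate levels the next bit is chosen by a prover or by a fair coin. Whether a leaf is accepting can be decided in polynomial time. If the word is in the language, some strategy always reaches an accepting leaf. Otherwise, every strategy is rejected with probability at least $1/2$.

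Take an unknown $u$, and unknowns $y_v,s_v$ for each node $v$. Impose the equations
\begin{equation}\label{eq:game}
\begin{aligned}
y_v+u&=0&&\text{at accepting leaves},\\
2y_v-y_{v0}-y_{v1}&=0&&\text{at coin nodes},\\
y_{vb}-y_v-s_{vb}-u&=0&&\text{at prover nodes, for }b=0,1,\\
y_{\mathrm{root}}-s_{\mathrm{root}}-u&=0.
\end{aligned}
\end{equation}

Suppose that the word is not in the language. Let $r_v$ be the least probability of rejection from $v$, and put $y_v:=2r_v-1$ and $u:=1$. At prover nodes $y_{vb}-y_v\in[0,2]$, and $y_{\mathrm{root}}\in[0,1]$. So the $s_v$ can be chosen to give a solution of \eqref{eq:game} with all entries in $[-1,1]$.

Suppose that the word is in the language. We claim that any vector with entries in $[-R,R]$ that satisfies \eqref{eq:game} up to errors of size $\xi$ has
\begin{equation}\label{eq:contract}
|u|\le\Big(1-\frac1{\tau+2}\Big)R+\xi.
\end{equation}
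Changing all signs if necessary, assume that $u\ge0$. Since $s_v+u\ge-(R-u)$, we have $y_v\le y_{vb}+(R-u)+\xi$ at prover nodes. At coin nodes, $y_v$ exceeds the average over the children by at most $\xi$. Backward induction along a winning strategy, together with the last equation of \eqref{eq:game}, gives
\[
-(R-u)-\xi\le y_{\mathrm{root}}\le-u+\xi+\tau(R-u+\xi).
\]
This rearranges to \eqref{eq:contract}.

We enlarge the gap by taking a tensor power. Let $E$ be the set of names of the unknowns, let $k:=\lceil(\tau+2)\ln(4/\varepsilon)\rceil$, and put $V:=E^k$. Our sparse system requires that $|x_v|\le1$ for all $v\in V$ and that $x_{(u,\dots,u)}=t$. It also requires that each vector obtained from $x$ by fixing all indices but one satisfy \eqref{eq:game}.

If the word is not in the language, the $k$th tensor power of the solution above solves this system with $t=1$. So $\pm1$ are feasible, by Lemma~\ref{lem:sparse}.

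If the word is in the language, let $t$ be $\delta$-feasible. Take $x$ from Lemma~\ref{lem:sparse}, and put $\xi:=26\delta$. Let $R_j$ be the largest $|x_v|$ among those $v$ whose first $j$ indices are $u$. Then $R_0\le1+\xi$, and \eqref{eq:contract} gives $R_{j+1}\le(1-\frac1{\tau+2})R_j+\xi$. Therefore
\begin{equation}\label{eq:smallt}
|t|\le R_k+\xi\le\varepsilon/4+O(\tau\delta).
\end{equation}

Now construct $\nu$ and $N$ with $M:=\max(d,\tau,\lceil W/\varepsilon\rceil,M_0)$, where $M_0$ is a large constant depending on $\varepsilon$. This takes polynomial time, and $1-\varepsilon/2\le2\theta\le1$. If the word is not in the language, Theorem~\ref{thm:sim} gives case (1). If it is in the language, apply Proposition~\ref{prop:rigid} with $\eta\le M^{-5}$. Then $\delta=O(M^{-2})$, and \eqref{eq:smallt} gives
\[
|\pi(N)-\tfrac12|\le\varepsilon/4+\varepsilon/8+O(1/M)\le\varepsilon.
\]
This is case (2).
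\end{proof}

\begin{remark}
In \eqref{eq:coin} we have $h_i\le\nu$, so every coherent coupling with the coin is at most $2\pi_{\mathrm{ind}}$. Hence $\pi_{\mathrm{ind}}(L)\le\Uco(L)\le2\pi_{\mathrm{ind}}(L)$ for $L\ge0$. By Theorem~\ref{thm:pspace}, enclosing $\Uco(L)$ between two numbers whose ratio is a constant less than $2$ is PSPACE-hard. For this class of inputs, unless $\mathrm{P}=\mathrm{PSPACE}$, no efficient method guarantees a better constant than assuming independence.
\end{remark}

\section{Linear Programming for Expected Shortfall Marginals}\label{sec:lp}

Now let $|\cX|=n$ and $|\cY|=m$. For integers $1\le r\le n$ and $1\le s\le m$, let
\begin{equation}\label{eq:es}
\mu(A)=\min(1,|A|/r),\qquad\nu(B)=\min(1,|B|/s).
\end{equation}
These capacities represent ES at levels $1-r/n$ and $1-s/m$ on equally likely scenarios. We identify nonnegative matrices with measures on $\cX\times\cY$.

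\begin{definition}
Let $\cP$ be the set of nonnegative matrices with row sums at most $1/r$, column sums at most $1/s$, and total at most $1$. Let $\cQ$ be the set of nonnegative matrices $q$ such that, for all $x$ and $y$,
\[
\max_{|B|=s}q(\{x\}\times B)\le\frac1r\le q(\{x\}\times\cY),\qquad
\max_{|A|=r}q(A\times\{y\})\le\frac1s\le q(\cX\times\{y\}).
\]
\end{definition}

The coupling in the next proof adapts an idea of \citet{BGILMS}, who add row and column terms, subtract a measure, and then minimize. Here the measure need not be a product.

\begin{proposition}\label{prop:es}
Let $\mu,\nu$ be given by \eqref{eq:es}.
\begin{enumerate}
\item If $\pi\in\Pco(\mu,\nu)$, then the matrix $q(x,y):=\pi(\{(x,y)\})$ belongs to $\cQ$.
\item If $p\in\cP$, $q\in\cQ$ and $p\le q$, then some $\pi\in\Pco(\mu,\nu)$ satisfies $p\le\pi\le q$ on all events.
\end{enumerate}
\end{proposition}

\begin{proof}
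(1) Subadditivity gives $q(\{x\}\times\cY)\ge1/r$. If $|B|=s$, then $\pi(\cX\times B)=\sum_{y\in B}\pi(\cX\times\{y\})$. Lemma~\ref{lem:split} therefore gives $q(\{x\}\times B)=\pi(\{x\}\times B)\le1/r$. Columns are treated in the same way.

(2) Call a row \emph{tight} if its $q$-sum is $1/r$, and a column tight if its $q$-sum is $1/s$. Decrease each entry of $q$ in turn, until it reaches the entry of $p$ or lies in a tight row or column. The matrix stays in $\cQ$. We may thus assume that $q=p$ outside the tight rows and columns. Put
\[
\Gamma(A,B):=|A|/r+|B|/s-q(A\times B).
\]
We claim that
\begin{equation}\label{eq:Gamma}
\Gamma(A,B)\ge\max\big(\mu(A),\nu(B)\big),\qquad\Gamma(A,B)\ge p\big((A\times\cY)\cup(\cX\times B)\big).
\end{equation}

By the definition of $\cQ$, $\Gamma$ is nondecreasing in $B$ when $|A|\le r$, and nondecreasing in $A$ when $|B|\le s$. Suppose that $|A|\le r$. Then $\Gamma(A,B)\ge\Gamma(A,\emptyset)=\mu(A)$. If $B'\subseteq B$ has $\min(s,|B|)$ points, then also $\Gamma(A,B)\ge\Gamma(A,B')\ge\Gamma(\emptyset,B')=\nu(B)$. The case $|B|\le s$ is symmetric. If $|A|>r$ and $|B|>s$, we must show that $\Gamma(A,B)\ge1$. Removing a tight row from $A$, or a tight column from $B$, does not increase $\Gamma$. Repeating this, we either reach $|A|=r$ or $|B|=s$, where the bound is known, or we exhaust the tight rows and columns. In the last case $q(A\times B)=p(A\times B)\le1$, and again $\Gamma\ge1$. This proves the first inequality.

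The second is a rearrangement of
\[
(q-p)(A\times B)\le\sum_{x\in A}\Big(\frac1r-p(\{x\}\times\cY)\Big)+\sum_{y\in B}\Big(\frac1s-p(\cX\times\{y\})\Big).
\]
This holds because every summand is nonnegative and $q-p$ is carried by the tight rows and columns.

Define
\[
\Psi(A,B,N):=\Gamma(A,B)+q\big(N\cap(A^c\times B^c)\big),\qquad\pi(N):=\min\Big(1,\min_{A,B}\Psi(A,B,N)\Big).
\]
Apart from linear terms, $\Psi$ is a nonnegative combination of polynomials $z(1-a)(1-b)-ab$, where $a,b,z$ indicate $x\in A$, $y\in B$ and $(x,y)\in N$. Their mixed second differences are $z-1$, $b-1$ and $a-1$. So $\Psi$ is jointly submodular in $(A,B,N)$. Its minimum over $(A,B)$ is submodular in $N$, as one sees by taking unions and intersections of minimizers. That minimum is also nondecreasing, so truncation at $1$ preserves submodularity.

The choice $A=B=\emptyset$ gives $\pi\le q$, and the second inequality in \eqref{eq:Gamma} gives $\pi\ge p$. In particular, $\pi(\emptyset)=0$. Finally, every row sum of $q$ is at least $1/r$, so
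\[
\Psi(A,B,A_0\times\cY)\ge\Gamma(A\cup A_0,B)\ge\mu(A_0).
\]
Since $\Psi(A_0,\emptyset,A_0\times\cY)=|A_0|/r$, the first marginal of $\pi$ is $\mu$. By symmetry, the second is $\nu$.
\end{proof}

\begin{theorem}\label{thm:es}
Let $\mu,\nu$ be given by \eqref{eq:es}.
\begin{enumerate}
\item For every loss $L$,
\[
\Uco(L)=\max\{p(L):p\in\cP,\ p(\cX\times\cY)=1,\ q\in\cQ,\ p\le q\}.
\]
\item An event $N$ has $\Lco(N)=0$ if and only if some $q\in\cQ$ vanishes on $N$.
\item If the two ES levels are equal, or are both at least $1/2$, then $\Uco(L)=\cK(L)$ for every $L$.
\end{enumerate}
The problems in {\rm(1)} and {\rm(2)} can be written as linear programs with $O(nm)$ variables and constraints.
\end{theorem}

\begin{proof}
Assertion (1) follows from \eqref{eq:envelope} and Proposition~\ref{prop:es}. Assertion (2) follows from the same proposition with $p=0$. The sum of the $s$ largest of the numbers $q_y$ is $\min_\zeta\big(s\zeta+\sum_y(q_y-\zeta)_+\big)$ \citep{RU}. Applying this formula to each row, and its analogue to each column, gives the stated size.

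For (3), let $p\in\cP$ have total $1$. It suffices to find $q\in\cQ$ with $q\ge p$. Put $u_x:=1/r-p(\{x\}\times\cY)$ and $v_y:=1/s-p(\cX\times\{y\})$. Their totals are $U=n/r-1$ and $V=m/s-1$, and by symmetry we may assume that $U\ge V$. The hypothesis gives $V\ge\min(1,U)$. If $V=0$, then $U=0$ and we take $q=p$. Otherwise, take $q(x,y):=p(x,y)+u_xv_y/V$. Its rows sum to exactly $1/r$, and its columns to at least $1/s$. If $|A|=r$, then $\sum_{x\in A}u_x\le\min(1,U)\le V$. Hence $q(A\times\{y\})\le p(\cX\times\{y\})+v_y=1/s$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A Comparison with the Kantorovich Bound}

Take $\cX=\cY$ with $n$ points, $r=n$ and $2\le s<n$ in \eqref{eq:es}, and let $N$ be the diagonal. Then $\pi^*(N)=\cK(N)=1$. Every column of a matrix $q\in\cQ$ sums to $1/s$, so its total is $n/s$. The $s$ largest entries of a row sum to at most $1/n$. So each row sums to at most $1/s$, with equality only if the row is constant. Thus $q\equiv1/(ns)$, and $\Uco(N)\le1/s$. The coupling that averages $\nu$ over the $n$ sections of an event attains this value. Both simpler bounds therefore overstate the worst coherent risk by a factor of $s$. In particular, the identity $\Uco=\cK$, which is the conjugate form of the duality stated by \citet{GN}, fails here.

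\subsection{Counterparty Credit Risk}

\citet[Section~6.3]{GSZ} use the marginals $g_\alpha\circ P$ and $g_\alpha\circ Q$. Here $P$ and $Q$ are the laws of exposures and credit ratings, and $g_\alpha(x)=\min(1,x/(1-\alpha))$. They compare $\pi^*(L)$ with $\mathrm{MES}_\alpha(L)$, the largest ES over additive couplings of $P$ and $Q$, and report ratios between $1.3$ and $1.6$.

For any $P$ and $Q$, and any additive coupling $p'$ of them, $g_\alpha\circ p'$ is a coherent coupling. Hence $\mathrm{MES}_\alpha\le\Uco\le\cK$. Conversely, let $p$ be admissible for $\cK$. The marginals of $(1-\alpha)p$ are dominated by $P$ and $Q$, so this measure can be completed to an additive coupling $p'$. Then $p\le g_\alpha\circ p'$, and so $\cK\le\mathrm{MES}_\alpha$. This is the known partial-transport description of worst-case ES \citep[see][]{GHS,EMNP}. Thus $\Uco=\mathrm{MES}_\alpha$, and the whole of the reported excess comes from joint risk measures that are not coherent.

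\section{Conclusion}\label{sec:conclusion}

Requiring coherence turns a transport problem with a closed-form solution into one that can simulate any exponential-time computation. A fair coin, a $4$-additive marginal and an indicator loss suffice. For such inputs, improving on the factor $2$ given by the independent coupling is already PSPACE-hard. Efficient methods must therefore use special features of the marginals. Theorem~\ref{thm:es} gives such a method for the worst case under two Expected Shortfalls on equally likely scenarios with integer tail sizes.

We have not determined the complexity for $3$-additive marginals or for general spectral marginals, nor that of the best case under ES marginals beyond the test in Theorem~\ref{thm:es}(2). Our approximation result allows an inverse-polynomial error in the marginals. The case of a fixed positive error is also left open.

\begin{thebibliography}{99}

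\bibitem[Altschuler and Boix-Adser\`a(2021)]{AB}
Altschuler, J.~M., and Boix-Adser\`a, E. (2021). Hardness results for multimarginal optimal transport problems. \emph{Discrete Optimization}, 42. arXiv:2012.05398.

\bibitem[Arora and Barak(2009)]{AroraBarak}
Arora, S., and Barak, B. (2009). \emph{Computational Complexity: A Modern Approach}. Cambridge University Press.

\bibitem[Artzner et~al.(1999)]{ADEH}
Artzner, P., Delbaen, F., Eber, J.-M., and Heath, D. (1999). Coherent measures of risk. \emph{Mathematical Finance}, 9, 203--228.

\bibitem[B\'erczi et~al.(2025)]{BGILMS}
B\'erczi, K., Geh\'er, B., Imolay, A., Lov\'asz, L., Maga, B., and Schwarcz, T. (2025). Matroid products via submodular coupling. \emph{Proceedings of the 57th ACM Symposium on Theory of Computing}. arXiv:2411.02197.

\bibitem[C\^ot\'e and Wang(2026)]{CW}
C\^ot\'e, B., and Wang, R. (2026). The upper copula capacity. arXiv:2611.25237.

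\bibitem[Dobkin et~al.(1979)]{DLR}
Dobkin, D., Lipton, R.~J., and Reiss, S. (1979). Linear programming is log-space hard for P. \emph{Information Processing Letters}, 8, 96--97.

\bibitem[Ennaji et~al.(2022)]{EMNP}
Ennaji, H., M\'erigot, Q., Nenna, L., and Pass, B. (2022). Robust risk management via multi-marginal optimal transport. arXiv:2211.07694.

\bibitem[Gal and Niculescu(2019)]{GN}
Gal, S.~G., and Niculescu, C.~P. (2019). Kantorovich's mass transport problem for capacities. \emph{Proceedings of the Romanian Academy, Series A}, 20, 337--345.

\bibitem[Gallo and Simeone(1989)]{GS}
Gallo, G., and Simeone, B. (1989). On the supermodular knapsack problem. \emph{Mathematical Programming}, 45, 295--309.

\bibitem[Ghossoub, Hall, and Saunders(2023)]{GHS}
Ghossoub, M., Hall, J., and Saunders, D. (2023). Maximum spectral measures of risk with given risk factor marginal distributions. \emph{Mathematics of Operations Research}, 48. arXiv:2010.14673.

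\bibitem[Ghossoub, Saunders, and Zhang(2022)]{GSZ}
Ghossoub, M., Saunders, D., and Zhang, K.~S. (2022). Bounds on Choquet risk measures in finite product spaces with ambiguous marginals. arXiv:2212.01533.

\bibitem[Glasserman and Yang(2018)]{GY}
Glasserman, P., and Yang, L. (2018). Bounding wrong-way risk in CVA calculation. \emph{Mathematical Finance}, 28, 268--305.

\bibitem[Grabisch(2016)]{Grabisch}
Grabisch, M. (2016). \emph{Set Functions, Games and Capacities in Decision Making}. Springer.

\bibitem[Hannula(2023)]{Hannula}
Hannula, M. (2023). Information inequality problem over set functions. arXiv:2309.11818.

\bibitem[Nguyen(1978)]{Nguyen}
Nguyen, H.~Q. (1978). Semimodular functions and combinatorial geometries. \emph{Transactions of the American Mathematical Society}, 238, 355--383.

\bibitem[Rockafellar and Uryasev(2000)]{RU}
Rockafellar, R.~T., and Uryasev, S. (2000). Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2, 21--41.

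\bibitem[Rosenberg(1975)]{Rosenberg}
Rosenberg, I.~G. (1975). Reduction of bivalent maximization to the quadratic case. \emph{Cahiers du Centre d'\'Etudes de Recherche Op\'erationnelle}, 17, 71--74.

\bibitem[Schmeidler(1986)]{Schmeidler}
Schmeidler, D. (1986). Integral representation without additivity. \emph{Proceedings of the American Mathematical Society}, 97, 255--261.

\bibitem[Shamir(1992)]{Shamir}
Shamir, A. (1992). IP $=$ PSPACE. \emph{Journal of the ACM}, 39, 869--877.

\end{thebibliography}

\end{document}
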